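# Optimal Query Complexity for the Hinge Loss of Similarity Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum margin similarity framework scores a labeling of $n$ points by the hinge loss of their similarity margins, which depends on all $n^2$ similarities. We determine how far this cost can be reduced when the similarity is a positive semi-definite kernel, bounded by 1 and available only through evaluations. For large $n$, small $\varepsilon$ and every separation parameter $\gamma>0$, estimating the loss to within $\varepsilon/\gamma$ with constant probability takes
$$\Theta\big(\min\{\varepsilon^{-2},\ \sqrt n/\varepsilon,\ n^2\}\big)$$
evaluations. The upper bound is non-adaptive and covers all $\gamma$ at once, while the lower bound applies to adaptive algorithms. General bounded similarities need $\Omega(\min\{\varepsilon^{-2},n^2\})$ evaluations. We also show that for $n\ge\varepsilon^{-2}$, learning the margin distribution to Wasserstein error $\varepsilon$ takes $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ evaluations for kernels and $\Theta(\varepsilon^{-3})$ in general.

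## 1 Introduction

Yang, Chu, Wang and Huang [1] replace the expected similarity margin of Balcan and Blum [2] by a margin computed from the sample. The hinge loss of these margins is both the data-dependent term in their generalization bound and the objective of their semi-supervised algorithm. Their framework accepts any bounded similarity, whether or not it is a kernel. Computing the loss for a single labeling uses the whole similarity matrix.

This paper asks how much of that matrix has to be read. For kernels bounded by 1, we give the answer up to a constant factor, for all large $n$ and all small errors. At error $1/(\gamma\sqrt n)$, the scale of the deviation terms in [1], the answer is $\Theta(n)$. At error $1/(\gamma n)$, the scale of one point's influence on the loss, it is $\Theta(n^{3/2})$, whereas general similarities need $\Theta(n^2)$. Kernels also have a polynomial advantage for arbitrarily large $n$ when the whole distribution of the margins is wanted. We count similarity evaluations only, and allow exact real arithmetic.

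Two earlier methods give the best bounds we know of. The first treats the loss as a nested expectation and applies multilevel Monte Carlo [3, 4], at a cost of $O(\varepsilon^{-2}\log^2(1/\varepsilon))$; see [5, Section 2]. The logarithms can be removed if few margins lie near the kink of the hinge [6, 7]. Without such an assumption, a related nested problem has minimax cost strictly above $\varepsilon^{-2}$ [8]. The second method is Nyström approximation, which estimates all margins of a binary labeling to root mean square error $\varepsilon$ from $\tilde O(n/\varepsilon)$ kernel evaluations [9]. Our bound has no logarithm and no assumption on the margins, and it improves on the better of the two methods by a factor of up to $\sqrt n$. Relative-error estimation of kernel sums by density estimation, a different problem, is studied in [10].

Our estimator subtracts a low-rank approximation and samples the remainder, as Hutch++ and Nyström++ do for the trace [11, 12]. It uses a standard sampling argument for the Nyström error, in the spirit of [13], and the multilevel treatment of distribution functions goes back to [14]. The new step is to give each level its own Nyström approximation, with ranks chosen so that cost and variance both sum geometrically. Our hard kernel hides points on random coordinate axes, an idea used for kernel clustering and regression in [15].

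## 2 Estimating the Loss from Few Similarities

This section sets up the query model, states the results and describes the estimator.

### 2.1 Notations

Let $S\in[-1,1]^{n\times n}$ be the symmetric matrix with entries $S_{il}=S(\mathbf x_i,\mathbf x_l)$. We call $S$ a *kernel* if it is positive semi-definite. A *query* returns one entry of $S$, and an algorithm has no other access to $S$. The cost of a randomized algorithm is its worst-case number of queries.

For a known weight matrix $W\in[-1,1]^{n\times n}$, define the margins and their hinge loss by
$$\gamma_i=\frac1n\sum_{l=1}^nW_{il}S_{il},\qquad H_\gamma=\frac1n\sum_{i=1}^n\max\Big\{0,1-\frac{\gamma_i}{\gamma}\Big\}.\tag{1}$$
Labels $y\in\{-1,1\}^n$ correspond to $W_{il}=y_iy_l$. The relaxed labels $\ell\in[-1,1]^n$ of [1] correspond to $W_{il}=1-\frac12(\ell_i-\ell_l)^2$. Our upper bounds hold for every fixed $W$, and our lower bounds use binary labels.

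Write $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_n)$. For $g\in[-1,1]^n$ let $\nu_g=\frac1n\sum_i\delta_{g_i}$, so that $\nu=\nu_{\boldsymbol\gamma}$ is the margin distribution. A *loss* is a 1-Lipschitz function $\varphi:[-1,1]\to\mathbb R$, and $\nu\varphi=\int\varphi\,d\nu$. In particular $\gamma H_\gamma=\nu\varphi$ for the convex loss $\varphi(u)=\max\{0,\gamma-u\}$.

Our algorithms output a finite signed measure $\hat\nu$ on $[-1,1]$ of total mass one. Its Wasserstein error is
$$\mathcal W(\hat\nu,\nu)=\sup_\varphi|\hat\nu\varphi-\nu\varphi|=\int_{-1}^1\big|(\hat\nu-\nu)([-1,\theta])\big|\,d\theta .$$
For vectors and matrices we use the normalized norms $\|g\|^2=\frac1n\sum_ig_i^2$ and $\|D\|^2=\frac1{n^2}\sum_{i,l}D_{il}^2$. All implied constants are absolute.

### 2.2 Theoretical Guarantees

Let $Q(n,\varepsilon)=\min\{\varepsilon^{-2},\sqrt n/\varepsilon,n^2\}$.

**Theorem 1.** *For every $n$ and $0<\varepsilon\le1$, there is a non-adaptive algorithm with $O(Q(n,\varepsilon))$ queries whose output satisfies the following for every kernel $S$ and every fixed $W$:*

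*(a) $\mathbb E(\hat\nu\varphi-\nu\varphi)^2\le\varepsilon^2$ for each loss $\varphi$;*

*(b) $\mathbb E\sup_{\varphi\ \mathrm{convex}}(\hat\nu\varphi-\nu\varphi)^2\le\varepsilon^2$, where the supremum is over convex losses.*

*In particular, with probability at least $3/4$ it estimates $H_\gamma$ to within $2\varepsilon/\gamma$ for all $\gamma>0$ simultaneously.*

The queries do not depend on $W$. The guarantee, however, is for a labeling chosen independently of them, and is not uniform over labelings.

**Theorem 2.** *There are constants $n_0,\varepsilon_0>0$ such that the following holds for all $n\ge n_0$, $0<\varepsilon\le\varepsilon_0$ and $\gamma>0$. Suppose that an adaptive algorithm, given binary labels, estimates $H_\gamma$ to within $\varepsilon/\gamma$ with probability at least $2/3$.*

*(a) If it does so for every kernel with entries in $[0,1]$, it makes $\Omega(Q(n,\varepsilon))$ queries.*

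*(b) If it does so for every symmetric $S$ with entries in $[0,1]$, it makes $\Omega(\min\{\varepsilon^{-2},n^2\})$ queries.*

The theorem includes $\gamma\ge1$, where the loss is linear in the margins and [1] recovers label propagation. So for kernels, the hinge is no more expensive than this linear case.

**Theorem 3.** *Let $\varepsilon$ be sufficiently small and $n\ge\varepsilon^{-2}$. The number of queries needed to achieve $\mathbb E\,\mathcal W(\hat\nu,\nu)\le\varepsilon$ is*

*(a) $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ and $\Omega(\varepsilon^{-2})$ for kernels;*

*(b) $\Theta(\varepsilon^{-3})$ for general symmetric $S\in[-1,1]^{n\times n}$.*

*The upper bounds are non-adaptive, and the lower bounds hold for adaptive algorithms.*

All proofs are given in the Appendix. The parts (b) of Theorems 2 and 3 use standard arguments and are included to establish the separations. We do not close the logarithmic gap in Theorem 3(a).

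### 2.3 The Multilevel Nyström Estimator

A *random list* is a sequence of independent uniform indices from $\{1,\dots,n\}$. All lists are drawn independently, before any query is made.

For a list $A$, let $S^A=S_{\cdot A}(S_{AA})^+S_{A\cdot}$ be the Nyström approximation, with $S^\emptyset=0$. Its $(i,l)$ entry is determined by the entries of $S$ in $A\times(A\cup\{i,l\})$. For a matrix $D$ and a list $U$, define the vector
$$D[U]_i=\frac1{|U|}\sum_{l\in U}W_{il}D_{il}.$$
Write $D[*]$ when $U=(1,\dots,n)$, so that $\boldsymbol\gamma=S[*]$. Let $\operatorname{clip}$ truncate each coordinate to $[-1,1]$.

Given approximations $g^0,g^1,\dots,g^L\in[-1,1]^n$ of $\boldsymbol\gamma$ and random lists $I_1,\dots,I_L$, the output is
$$\hat\nu=\nu_{g^0}+\sum_{j=1}^L\frac1{|I_j|}\sum_{i\in I_j}\big(\delta_{g^j_i}-\delta_{g^{j-1}_i}\big).\tag{2}$$
Only $g^0$ is computed at every point. For Theorem 1, the approximations depend on integers $k$ and $J$, and there are two modes.

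* **Coarse mode.** Take $k=1$, $A=\emptyset$, $g^0=0$ and $L=J\ge1$.
* **Fine mode.** Take $1\le k\le n$ and $J=\lceil\log_2(n/k)\rceil$. Read the full columns of two random lists $A,V_0$ of length $k$, and set $g^0=\operatorname{clip}(S^A[*]+(S-S^A)[V_0])$. Take $L=J+1$ and $g^{J+1}=\boldsymbol\gamma$, with $|I_{J+1}|=k$.

In both modes, let
$$c_j=2^jk,\qquad t_j=2^{\lfloor\min\{j,J-j\}/4\rfloor},\qquad N_0=kc_J .$$
For $1\le j\le J$, draw random lists of lengths
$$|B_j|=kt_j,\qquad |U_j|=c_jt_j,\qquad |V_j|=c_j,\qquad |I_j|=\Big\lceil\frac{N_0}{c_j\sqrt{t_j}}\Big\rceil,$$
and set
$$g^j=\operatorname{clip}\Big(S^A[*]+(S^{B_j}-S^A)[U_j]+(S-S^{B_j})[V_j]\Big).\tag{3}$$

The middle term of (3) averages over $c_jt_j$ columns, but a new row needs only its similarities to $B_j$ in order to use them. This lowers the variance by a factor of order $t_j$, at a setup cost of order $kc_jt_j^2$ shared by all rows. The choice of $t_j$ keeps the setup affordable at the last levels and makes $\sum_jt_j^{-1/2}$ bounded, which removes the logarithms.

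## 3 A Hard Kernel

We now construct the example behind Theorem 2(a). Fix integers $k\ge1$ and $h$ with $32000k\le h\le n/8$, and put
$$a=\lfloor n/(8k)\rfloor,\qquad r=\lfloor n/(8h)\rfloor.$$
Each point receives a vector $z_i\in\mathbb R^k$ and a label:

* For each $b\in\{1,\dots,k\}$ there are $a$ *anchors*, with $z_i=e_b$ and label $-1$.
* For each *type* $\tau\in\{1,\dots,h\}$ there are $r$ points with $z_i=\sigma_\tau e_{b_\tau}$ and label $-1$. The axes $b_\tau$ and signs $\sigma_\tau\in\{-1,1\}$ are independent and uniform.
* The remaining points have $z_i=0$ and label $+1$.

Let $S_{il}=\frac12(1+\langle z_i,z_l\rangle)$, which is a kernel with entries in $[0,1]$. The algorithm knows everything except the axes and signs of the types.

Let $p=ka+rh\le n/4$ be the number of negative points, and let $Z=\sum_iz_i$. Each positive point has the fixed margin $(n-2p)/(2n)$. Each negative point has margin
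$$\gamma_i=\frac{2p-n+\langle z_i,Z\rangle}{2n}\le\frac{3p-n}{2n}<0 .$$
Thus for every $\gamma>0$, the quantity $\gamma H_\gamma$ equals a known constant minus $|Z|^2/(2n^2)$. Put
$$T=\sum_\tau\sigma_\tau,\qquad X=\sum_{\tau\ne\tau'}\sigma_\tau\sigma_{\tau'}\mathbb 1[b_\tau=b_{\tau'}].$$
Since $|Z|^2=ka^2+2arT+r^2(h+X)$, there is a known constant $C_\gamma$ with
$$\gamma H_\gamma=C_\gamma-\frac{ar}{n^2}\,T-\frac{r^2}{2n^2}\,X.\tag{4}$$

The signs move the loss by about $1/(k\sqrt h)$ in total. Each sign stays invisible until its axis is found, which takes about $k$ queries.

**Proposition 4.** *On this instance, an algorithm with at most $kh/5000$ queries estimates $\gamma H_\gamma$ to within $1/(10240\,k\sqrt h)$ with probability at most $0.3$.*

## 4 Appendix

We begin with three lemmas.

**Lemma 5.** *If $S$ is a kernel and $A$ is a nonempty random list, then $\mathbb E\|S-S^A\|^2\le1/|A|$. Also $\|S-S^\emptyset\|^2\le1$.*

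*Proof.* The second claim holds because $|S_{il}|\le1$. For the first, write $S_{il}=\langle\psi_i,\psi_l\rangle$ with $|\psi_i|\le1$. Let
$$\Sigma=\frac1n\sum_i\psi_i\psi_i^\top,\qquad\hat\Sigma=\frac1{|A|}\sum_{l\in A}\psi_l\psi_l^\top,$$
and let $P$ project onto the orthogonal complement of $\{\psi_l:l\in A\}$. Then $S-S^A$ is the Gram matrix of the vectors $P\psi_i$, and $P\hat\Sigma P=0$. With $\|\cdot\|_F$ the usual Frobenius norm,
$$\|S-S^A\|^2=\|P\Sigma P\|_F^2=\|P(\Sigma-\hat\Sigma)P\|_F^2\le\|\Sigma-\hat\Sigma\|_F^2 .$$
The matrix $\hat\Sigma$ averages $|A|$ independent matrices with mean $\Sigma$ and Frobenius norm at most 1. So the right side has expectation at most $1/|A|$. □

**Lemma 6.** *Let $D_1,\dots,D_s$ be random matrices, and let $U_1,\dots,U_s$ be independent random lists, independent of these matrices. Then*
$$\mathbb E\Big\|\sum_m\big(D_m[U_m]-D_m[*]\big)\Big\|^2\le\sum_m\frac{\mathbb E\|D_m\|^2}{|U_m|}.$$

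*Proof.* Condition on the matrices and fix a coordinate $i$. The summands are independent and centered. Since $|W_{il}|\le1$, the $m$-th has variance at most $\frac1{n|U_m|}\sum_l(D_m)_{il}^2$. Now average over $i$. □

**Lemma 7.** *Fix $g^0,\dots,g^L$ in (2). Put $\Delta_j=g^j-g^{j-1}$, $\xi=\hat\nu-\nu_{g^L}$ and $v=\sum_j\|\Delta_j\|^2/|I_j|$. Over the choice of the lists $I_j$:*

*(a) $\mathbb E(\xi\varphi)^2\le v$ for each loss $\varphi$;*

*(b) $\mathbb E\sup_{\varphi\ \mathrm{convex}}(\xi\varphi)^2\le64v$;*

*(c) $\mathbb E\sup_\varphi|\xi\varphi|\le\big(2\sum_j\|\Delta_j\|/|I_j|\big)^{1/2}$.*

*Proof.* By telescoping, $\xi\varphi$ is a centered sum of independent terms. Before centering, the term for $i\in I_j$ has magnitude at most $|(\Delta_j)_i|/|I_j|$. This proves (a).

For (b), a convex loss equals a constant plus $\int|\cdot-\theta|\,d\rho(\theta)$, where $\rho$ is the probability measure on $[-1,1]$ whose distribution function on $[-1,1)$ is $(1+\varphi'_+)/2$. Since $\xi$ has total mass zero, it suffices to consider the losses $|\cdot-\theta|$.

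Index the sampled pairs $(j,i)$ by $m$. Let $d_m=(\Delta_j)_i/|I_j|$, and let $u_m$ be uniform between $g^{j-1}_i$ and $g^j_i$. Then
$$\frac{|g^j_i-\theta|-|g^{j-1}_i-\theta|}{|I_j|}=d_m\,\mathbb E_{u_m}\operatorname{sgn}(u_m-\theta),$$
with $\operatorname{sgn}(0)=-1$. Symmetrization with independent random signs $s_m$, followed by Jensen's inequality, gives
$$\mathbb E\sup_\theta\big(\xi|\cdot-\theta|\big)^2\le4\,\mathbb E\sup_\theta\Big(\sum_ms_md_m\operatorname{sgn}(u_m-\theta)\Big)^2 .$$
Condition on all $d_m,u_m$, and sort the terms by $u_m$. The inner sum is a suffix sum minus a prefix sum of the independent centered variables $s_md_m$. By Doob's inequality, the largest squared prefix sum has expectation at most $4\sum_md_m^2$, and so does the largest squared suffix sum. The right side is therefore at most $64\,\mathbb E\sum_md_m^2=64v$.

For (c), let $f_j(\theta)$ be the fraction of indices $i$ for which exactly one of $g^{j-1}_i,g^j_i$ is at most $\theta$. Then $\int f_j\le\|\Delta_j\|$. The variable $\xi([-1,\theta])$ is centered, with variance at most $\sum_jf_j(\theta)/|I_j|$. Integrate its standard deviation over $[-1,1]$ and apply Cauchy–Schwarz. □

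We also use two simple facts. Clipping does not increase the distance to $\boldsymbol\gamma$, and
$$\sup_\varphi|\nu_g\varphi-\nu\varphi|\le\|g-\boldsymbol\gamma\|.\tag{5}$$

**Proof of Theorem 1.** We first bound the error. In both modes, Lemma 5 gives
$$\mathbb E\|S-S^A\|^2\le\frac1k,\qquad\mathbb E\|S-S^{B_j}\|^2\le\frac1{kt_j},$$
and hence $\mathbb E\|S^{B_j}-S^A\|^2\le4/k$. Applying Lemma 6 to (3),
$$\mathbb E\|g^j-\boldsymbol\gamma\|^2\le\frac{4}{k\,c_jt_j}+\frac1{kt_j\,c_j}=\frac5{kc_jt_j}.\tag{6}$$
The final bound also holds for $j=0$, where $c_0=k$ and $t_0=1$. This is trivial in coarse mode and follows from Lemmas 5 and 6 in fine mode.

Since $c_{j-1}=c_j/2$ and $t_{j-1}\ge t_j/2$, we obtain $\mathbb E\|\Delta_j\|^2\le50/(kc_jt_j)$ for $1\le j\le J$. Moreover
$$\sum_jt_j^{-1/2}\le2\sum_{m\ge0}2^{-\lfloor m/4\rfloor/2}=O(1).$$
Therefore
$$\sum_{j=1}^J\frac{\mathbb E\|\Delta_j\|^2}{|I_j|}\le\frac{50}{kN_0}\sum_jt_j^{-1/2}=O\Big(\frac1{kN_0}\Big).\tag{7}$$

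Next we count queries. Level $j$ reads the block $B_j\times(B_j\cup U_j\cup V_j)$, which has at most $3kc_jt_j^2$ entries. As $t_j^2\le2^{(J-j)/2}$, these blocks together cost at most
$$3N_0\sum_{j\le J}2^{-(J-j)/2}=O(N_0).$$
The matrix $S^A$ is known in full: it is zero in coarse mode, and its defining columns were read in fine mode. So one coordinate $g^j_i$ needs only the entries in $\{i\}\times(B_j\cup V_j)$, of which there are at most $2c_j$. Evaluating $g^j$ and $g^{j-1}$ on $I_j$, for all $1\le j\le J$, thus costs
$$O\Big(\sum_j|I_j|c_j\Big)=O\Big(\sum_j\big(N_0t_j^{-1/2}+c_j\big)\Big)=O(N_0).$$
The positions of all these entries depend only on the random lists.

In coarse mode $N_0=2^J$, and (6) gives $\mathbb E\|g^J-\boldsymbol\gamma\|^2\le5\cdot2^{-J}$. By (5), (7) and Lemma 7, both mean square errors in the theorem are $O(2^{-J})$. Choosing $2^J$ to be a large constant times $\varepsilon^{-2}$ gives error $\varepsilon$ with $O(\varepsilon^{-2})$ queries.

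In fine mode $n\le c_J<2n$, so $N_0=\Theta(kn)$. The columns of $A$ and $V_0$ and the last level cost $O(kn)$ further queries. By (6), the last level adds at most $5/(k^2n)$ to (7). Since $g^L=\boldsymbol\gamma$, Lemma 7 bounds both mean square errors by $O(1/(k^2n))$.

For $\varepsilon\le n^{-1/2}$, take $k=\lceil C/(\varepsilon\sqrt n)\rceil$ with $C$ a large constant, and read the whole matrix instead if $k>n$. This costs $O(\min\{\sqrt n/\varepsilon,n^2\})=O(Q(n,\varepsilon))$. For $\varepsilon>n^{-1/2}$ we have $Q(n,\varepsilon)=\varepsilon^{-2}$ and use coarse mode. The last assertion of the theorem follows from (b) and Markov's inequality. □

The next two proofs use an anti-concentration bound. A sum of $u$ independent random signs takes each value with probability at most $u^{-1/2}$, and its values are spaced by 2. So if $h\ge32000$ and $u\ge h/2$, the sum lies within $\sqrt h/20$ of any prescribed number with probability at most
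$$\big(\sqrt h/20+1\big)\sqrt{2/h}<0.1.\tag{8}$$

**Proof of Proposition 4.** By averaging, we may assume that the algorithm is deterministic. Let it make $N\le kh/5000$ queries. A query *touches* type $\tau$ if exactly one of its two points has that type. It *hits* $\tau$ if, in addition, its answer differs from $1/2$. We first show that few types are hit.

Fix $\tau$ and the axes and signs of all other types. Consider the reference run in which each query touching $\tau$ is answered by $1/2$, and all other queries are answered correctly. This run does not depend on $(b_\tau,\sigma_\tau)$, because two points of type $\tau$ always have similarity 1. The real run agrees with it until $\tau$ is first hit.

Each touching query in the reference run would be a hit for at most one value of $b_\tau$. Hence $\tau$ is hit by one of its first $\lfloor k/100\rfloor$ touching queries with probability at most $1/100$. Each query touches at most two types, so at most $200N/k\le h/25$ types are touched more than $k/100$ times. The expected number of types hit is therefore at most $h/20$. With probability at least $0.9$, at least $h/2$ types are not hit.

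Now condition on all axes, the transcript and the signs of the types that were hit. Given the axes, the answers in the transcript constrain only those signs, so the other signs remain independent and uniform. By (8), every estimate $\hat T$ computed from the transcript satisfies
$$\Pr\big[|\hat T-T|\le\sqrt h/20\big]\le0.2.\tag{9}$$

Let $E$ be the algorithm's estimate of $\gamma H_\gamma$, and put $\hat T=n^2(C_\gamma-E)/(ar)$. We have $a\ge n/(16k)$ and $n/(16h)\le r\le n/(8h)$, so (4) gives
$$|\hat T-T|\le256\,kh\,|E-\gamma H_\gamma|+\frac kh|X|.$$
If the algorithm succeeds, the first term is at most $\sqrt h/40$. Since $\mathbb EX^2\le2h^2/k$, the second term exceeds $\sqrt h/40$ with probability at most $3200k/h\le0.1$. Together with (9), this bounds the success probability by $0.3$. □

**Proof of Theorem 2.** For (a), let $\eta=10240\varepsilon$ and $h_0=\lfloor n/8\rfloor$. If $\eta^{-2}\le h_0$, apply Proposition 4 with $k=1$ and $h=\lfloor\eta^{-2}\rfloor$, which gives $\Omega(\varepsilon^{-2})$. Otherwise apply it with
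$$h=h_0,\qquad k=\min\big\{\lfloor1/(\eta\sqrt{h_0})\rfloor,\ \lfloor h_0/32000\rfloor\big\},$$
which gives $\Omega(\min\{\sqrt n/\varepsilon,n^2\})$. Both choices are admissible for suitable $n_0$ and $\varepsilon_0$.

For (b), label $\lfloor n/4\rfloor$ points $-1$ and the rest $+1$. For large $n$ there are $M\ge n^2/64$ unordered pairs of distinct negative points. Let $h=\min\{M,\lfloor(2560\varepsilon)^{-2}\rfloor\}$, and choose $h$ disjoint groups of $r=\lfloor M/h\rfloor$ such pairs. Give the pairs in group $\tau$ the similarity $(1+\sigma_\tau)/2$, where the $\sigma_\tau$ are independent random signs. Set every other entry to 1.

Negative points have negative margins, and positive points have a fixed margin. So $\gamma H_\gamma$ equals a known constant minus $rn^{-2}\sum_\tau\sigma_\tau$. An estimate with error $\varepsilon$ determines $\sum_\tau\sigma_\tau$ to within
$$n^2\varepsilon/r\le128h\varepsilon\le\sqrt h/20.$$
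After at most $h/2$ queries, at least $h/2$ signs are unseen, and (8) bounds the success probability by $0.1$. □

**Proof of Theorem 3.** *Upper bound for kernels.* Fix $J\ge1$ and let $L=J$, $B_0=\emptyset$ and $g^0=0$. For $1\le j\le J$, draw random lists with $|B_j|=|V_j|=2^j$ and $|U_j|=|I_j|=4^J2^{-j}$. Use (2) with
$$g^j=\operatorname{clip}\Big(\sum_{m=1}^j(S^{B_m}-S^{B_{m-1}})[U_m]+(S-S^{B_j})[V_j]\Big).$$
Lemma 5 gives $\mathbb E\|S^{B_m}-S^{B_{m-1}}\|^2\le6\cdot2^{-m}$. So by Lemma 6,
$$\mathbb E\|g^j-\boldsymbol\gamma\|^2\le6J4^{-J}+4^{-j}.$$
It follows that $\mathbb E\|\Delta_j\|=O(2^{-j}+\sqrt J\,2^{-J})$ and $\sum_j\mathbb E\|\Delta_j\|/|I_j|=O(J4^{-J})$. By Lemma 7(c), Jensen's inequality and (5), the expected Wasserstein error is $O(\sqrt J\,2^{-J})$.

Level $j$ reads the blocks $(B_j\cup B_{j-1})\times U_j$ and $B_j\times(B_j\cup V_j)$, and $O(2^j)$ entries for each row in $I_j$. This is $O(4^J)$ queries per level. Taking $4^J$ to be a large constant times $\varepsilon^{-2}\log(1/\varepsilon)$ proves the bound.

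*Lower bound for kernels.* By Markov's inequality, the output estimates $\gamma H_\gamma$ to within $3\varepsilon$ with probability at least $2/3$. Since $n\ge\varepsilon^{-2}$, Theorem 2(a) gives $\Omega(\varepsilon^{-2})$.

*Upper bound in general.* Use (2) with $L=J$, $g^0=0$ and $g^j=S[V_j]$, where $|V_j|=2^j$ and $|I_j|=\lceil2^{(5J-3j)/4}\rceil$. Lemma 6 gives $\mathbb E\|g^j-\boldsymbol\gamma\|^2\le2^{-j}$, so $\sum_j\mathbb E\|\Delta_j\|/|I_j|=O(2^{-J})$. The expected error is $O(2^{-J/2})$, and the cost is $O(\sum_j2^j|I_j|)=O(2^{3J/2})$. Take $2^J$ to be a large constant times $\varepsilon^{-2}$.

*Lower bound in general.* Label all points $+1$, and let $q=\lfloor1/(512\varepsilon)\rfloor$. Form $q$ groups of $r=\lfloor n/(2q)\rfloor$ *row points*, and call the other $w\ge n/2$ points *column points*. Set $S=0$ among row points and $S=1$ among column points.

Draw $\sigma$ uniformly from $\{0,1\}^q$. The entries between group $b$ and the column points are independent Bernoulli variables with mean
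$$p_b=\frac14+\frac{2b-\sigma_b}{4q}\in\Big[\frac14,\frac34\Big].$$
Column points have margin at least $w/n$. On the interval $[0,w/n)$, the distribution function of $\nu$ is therefore within expected $L^1$ distance $n^{-1/2}\le\varepsilon$ of
$$F_\sigma(\theta)=\frac rn\,\#\Big\{b:\frac wn\,p_b\le\theta\Big\}.$$
Writing $d$ for Hamming distance, on the same interval we have
$$\|F_\sigma-F_{\sigma'}\|_{L^1}=\frac{rw}{4qn^2}\,d(\sigma,\sigma')\ge\frac{d(\sigma,\sigma')}{32q^2}.$$
Choose $\hat\sigma$ so that $F_{\hat\sigma}$ is nearest to the distribution function of $\hat\nu$. The triangle inequality gives
$$\mathbb E\,d(\hat\sigma,\sigma)\le128q^2\varepsilon\le q/4.\tag{10}$$

Suppose that the algorithm makes $N$ queries, of which $N_b$ lie between group $b$ and the column points. By the chain rule, the Kullback–Leibler divergence from the transcript under $\sigma$ to the transcript with $\sigma_b$ flipped is at most $\mathbb E_\sigma N_b/(3q^2)$. By Pinsker's and Jensen's inequalities, their total variation distance, averaged over $\sigma$ and $b$, is at most $\sqrt{N/(6q^3)}$. The two-point testing bound, applied to each coordinate, then yields
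$$\mathbb E\,d(\hat\sigma,\sigma)\ge\frac q2\Big(1-\sqrt{N/(6q^3)}\Big).$$
Comparing with (10) gives $N\ge\frac32q^3=\Omega(\varepsilon^{-3})$. □
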